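# Narrower Confidence Sequences from an Untrusted Model: The Exact Constants of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known confidence sequences for a bounded mean have asymptotic width $2\sigma\sqrt{2\ln\ln t/t}$. The constant $2\sigma$ is usually regarded as optimal, because it matches the law of the iterated logarithm. We show that a model that may be false can lower it, with no loss of validity. For any regular parametric model, we construct a confidence sequence that is valid for all bounded sequences with a constant conditional mean. If the model holds, its constant is $2\sqrt v$ in probability, where $v\le\sigma^2$ is the Cramér–Rao bound. Almost surely, its constant is $2\sqrt v$ for $v\ge\sigma^2/2$ and $\sigma^2/\sqrt{\sigma^2-v}$ otherwise. If validity is needed only for i.i.d. data, the almost sure constant improves to $\max(\sigma,2\sqrt v)$. All three constants are optimal at almost every parameter.

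## 1 Introduction

Let $X_1,X_2,\dots$ take values in $[0,1]$ and satisfy
$$\mathbb E[X_t\mid X_1,\dots,X_{t-1}]=\mu .\tag{1}$$
A $(1-\delta)$-confidence sequence is a sequence of intervals $C_t$, computed from the first $t$ samples, such that $\mathbb P\{\mu\in C_t\ \forall t\}\ge1-\delta$. We write $|C_t|$ for the width and set $r_t=\sqrt{2\ln\ln t/t}$.

Orabona and Jun (2021) build confidence sequences from universal portfolios. On i.i.d. data with variance $\sigma^2$, their algorithm PRECiSE-R70 has width at most $(2\sigma+o(1))r_t$, which they describe as asymptotically optimal. They also point out that the prior of the portfolio could depend on the candidate mean. Two of their experiments use Beta distributions, a family in which the sample mean is not an efficient estimator. This suggests a question.

> Suppose that we suspect, but will not assume, that the data follow a given model. If a confidence sequence must cover $\mu$ whenever (1) holds, how narrow can it be when the suspicion is right?

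One might expect no gain, since $\sigma^2$ is the nonparametric efficiency bound. We show that this bound constrains the typical width only at the lower order $1/\sqrt t$. The iterated logarithm pays for not knowing *when* to test each candidate mean, and an untrusted model can supply that information. Our results are the following.

- Any sequence of guessed intervals can be turned into a valid confidence sequence. If the guesses are eventually right, the cost is a short delay and $O_P(1/\sqrt t)$ in width (Theorem 1).
- We obtain the three constants in the abstract, simultaneously for countably many models. On i.i.d. data outside the models, the constant is still at most $2\sigma$ (Theorem 2 and Proposition 1). The improvement is strict at every Beta distribution.
- We prove matching lower bounds (Theorem 3). In particular, validity under (1) has a first-order cost over i.i.d. validity when $0<v<\sigma^2/2$.
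- No weighted portfolio achieves this improvement, even with a prior that depends on the candidate mean (Proposition 2).

Sections 2 and 3 cover earlier work and notation. Sections 4 and 5 state the results, and Section 6 proves them. Section 7 evaluates the constants, and Section 8 discusses the limitations.

## 2 History and Related Work

**The constant $2\sigma$.** Confidence sequences of iterated-logarithm width go back to Darling and Robbins (1967) and Robbins (1970). Howard et al. (2021) and Orabona and Jun (2021) adapt to the unknown variance of bounded data. Agrawal and Ramdas (2026) and Orabona (2026) refine the analysis of Robbins-type portfolio priors. The constant $2\sigma$ remains the benchmark for asymptotic sharpness; see, for example, Chugg and Ramdas (2025).

**Lower bounds.** Farrell (1964) proved that sequential tests must pay an iterated logarithm near the null, and Orabona (2026) gives a sharp minimax version for bounded data. Duchi and Haque (2024) prove lower bounds in terms of the efficient variance, up to a constant factor, for deterministic widths that hold over a whole class. These results leave room for a data-dependent width that is smaller throughout a submodel.

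**Working models.** Pratt (1963) used prior information to shorten fixed-sample intervals while keeping their coverage. The work closest in aim to ours is by Kilian, Cortinovis and Caron (2026), who choose bets with a possibly misspecified Bayesian model. They obtain the optimal growth rate against each fixed false mean. That criterion does not determine the constant studied here, and it is also met by portfolios that use no model.

**Borrowed ideas.** Algorithm 1 uses error spending (Lan and DeMets, 1983). Charging the budget only for selected tests also appears in online multiple testing (Tian and Ramdas, 2021). Our guess (3) is motivated by the energy constraint in Strassen's (1964) law. Our lower bounds hold almost everywhere, as in Le Cam's (1953) theory of superefficiency, and Lemma 4 adapts the translation argument of Bahadur (1964).

## 3 Setting and Definitions

**Validity.** All intervals are closed, possibly empty, and have Borel endpoints. A confidence sequence is *martingale-valid* if it has coverage $1-\delta$ under every law satisfying (1). It is *i.i.d.-valid* if this holds under every i.i.d. law on $[0,1]$. For a distribution $P$, we write $\mu(P)$ and $\sigma^2(P)$ for its mean and variance, and we also use $P$ for the law of an i.i.d. sequence. The empirical distribution is $\hat P_t$, and its mean is $\hat\mu_t$.

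**Regular models.** Let $\{P_\theta\}$ be mutually absolutely continuous distributions on $[0,1]$, indexed by an open set $\Theta\subset\mathbb R^p$. The model is *regular* if it has centered scores $\dot\ell_\theta$, with a continuous positive definite covariance $I(\theta)$, such that:

- (R1) For every polynomial $f$, the map $\theta\mapsto\mathbb E_\theta f$ is $C^1$, with gradient $\mathbb E_\theta[f\dot\ell_\theta]$.
- (R2) Under $P_{\theta+h}$, the variable $\ln(dP_{\theta+h}/dP_\theta)$ has mean $\frac12h^\top I(\theta)h+o(|h|^2)$ and variance $O(|h|^2)$, locally uniformly in $\theta$.

Minimal exponential families are regular in the interior of their natural parameter space. The Cramér–Rao bound for the mean is
$$v(\theta)=\nabla\mu(\theta)^\top I(\theta)^{-1}\nabla\mu(\theta).$$
It is the variance of the projection of $X-\mu$ on the span of the scores. Thus $v(\theta)<\sigma^2(\theta)$ unless $X-\mu$ lies in that span.

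**Moment estimators.** Let $M(P)=\mathbb E_P(X,\dots,X^d)$. A function $g\in C^1(\mathbb R^d)$ defines the estimator $g(M(\hat P_t))$. Its influence function and variance at $P$ are
$$\varphi_{g,P}(x)=\nabla g(M(P))^\top\big((x,\dots,x^d)-M(P)\big),\qquad v_g(P)=\mathbb E_P\varphi_{g,P}^2 .$$
We say that $g$ *fits* $P$ if $g(M(P))=\mu(P)$. A *list* $\mathcal G$ is a countable set of such functions, with varying $d$, that includes the sample mean. Put
$$v_{\mathcal G}(P)=\inf\{v_g(P):g\in\mathcal G\text{ fits }P\}\le\sigma^2(P).$$

## 4 A Valid Confidence Sequence from an Arbitrary Guess

A *guess* is any sequence of intervals $J_t$ computed from the first $t$ samples. It need not have any coverage property. The following algorithm tests a candidate mean only while the guess excludes it.

**Algorithm 1.** The inputs are $\delta\in(0,1)$, $\eta\in(0,1/2]$ and a guess $(J_t)$. Let $t_0=16$ and $t_{k+1}=\lceil(1+\eta)t_k\rceil$. Block $k$ consists of the times in $(t_k,t_{k+1}]$, and $Y_k$ is its sample mean.

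1. A candidate $m\in[0,1]$ is *challenged* in block $k$ if $\operatorname{dist}(m,J_{t_k})>t_k^{-1/2}$. The distance to the empty set is infinite.
2. Let $N_k(m)$ be the number of blocks $j\le k$ in which $m$ is challenged.
3. At time $t_{k+1}$, discard every $m$ that is challenged in block $k$ and satisfies
$$2(t_{k+1}-t_k)(Y_k-m)^2\ge\ln\frac{2N_k(m)(N_k(m)+1)}{\delta}.$$
4. At time $t$, output the smallest closed interval $C_t$ containing all the candidates not yet discarded.

**Theorem 1.** *Algorithm 1 is martingale-valid for every guess. Assume (1), and let $G$ be the event that $\mu\in J_{t_k}$ for all large $k$. On $G$,*
$$|C_t|\le|J_{t_k}|+O_P(t^{-1/2})\qquad\text{for }t_{k+1}\le t<t_{k+2}.$$

**Why it works.** The usual constructions divide the error budget of each candidate among all time scales. By time $t$ there have been about $\ln t$ scales, which produces $\ln\ln t$ in the threshold. In Algorithm 1, a candidate near $\mu$ spends nothing while it lies in the guess. When the guess finally excludes it, a fixed-sample test is enough to discard it.

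**An example with no iterated logarithm.** Let $J_t$ have radius $t^{-1/2}$ and be centered at the midpoint of the smallest and largest samples. For the uniform distribution on any subinterval of $[0,1]$, the Borel–Cantelli lemma gives $\mathbb P(G)=1$. So one martingale-valid confidence sequence has width $O_P(1/\sqrt t)$ at all these distributions.

## 5 Law of the Iterated Logarithm with a Working Model

Define the continuous function
$$\kappa(\sigma^2,v)=\begin{cases}2\sqrt v,&v\ge\sigma^2/2,\\[2pt] \sigma^2/\sqrt{\sigma^2-v},&v<\sigma^2/2.\end{cases}$$
It satisfies $\kappa\ge\max(\sigma,2\sqrt v)$, with strict inequality exactly when $0<v<\sigma^2/2$. Also, $\kappa<2\sigma$ whenever $v<\sigma^2$.

**Theorem 2.** *Fix a list $\mathcal G$ and $\delta\in(0,1)$. There is a martingale-valid confidence sequence such that, for every $P$, with $\sigma^2=\sigma^2(P)$ and $v=v_{\mathcal G}(P)$:*

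*(a) $P\{|C_t|\le(2\sqrt v+\epsilon)r_t\}\to1$ for every $\epsilon>0$;*

*(b) $\limsup_t|C_t|/r_t\le\kappa(\sigma^2,v)$ almost surely.*

*There is also an i.i.d.-valid confidence sequence that, for every $P$, satisfies (a) and*

*(c) $\limsup_t|C_t|/r_t\le\max(\sigma,2\sqrt v)$ almost surely.*

The next proposition provides lists. A countable union of lists is a list, so there is no need to choose among them.

**Proposition 1.** *(i) For every regular model, there is a list with $v_{\mathcal G}(P_\theta)\le v(\theta)$ for all $\theta$.*

*(ii) There is a list with $v_{\mathcal G}(P)\le1/I(P)$ for every $P$ that is symmetric about its mean. Here $I(P)=\sup_\psi(\mathbb E_P\psi')^2/\mathbb E_P\psi^2$, over $C^1$ functions with $\mathbb E_P\psi^2>0$, is the Fisher information for location (Huber, 1981).*

For regular models, all three constants are optimal.

**Theorem 3.** *Let $\delta<1/2$, and let $(C_t)$ have coverage $1-\delta$ under every member of a regular model. For Lebesgue-almost every $\theta$ with $v(\theta)>0$, the following hold, with $v=v(\theta)$ and $\sigma^2=\sigma^2(\theta)$.*

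*(a) $\limsup_tP_\theta\{|C_t|\ge2c\sqrt v\,r_t\}\ge1-2\delta$ for every $c<1$.*

*(b) If $(C_t)$ is martingale-valid, then $P_\theta\{\limsup_t|C_t|/r_t\ge\kappa(\sigma^2,v)\}\ge1-2\delta$.*

*(c) If $(C_t)$ is i.i.d.-valid, then $P_\theta\{\limsup_t|C_t|/r_t\ge\max(\sigma,2\sqrt v)\}\ge1-2\delta$.*

Part (a) assumes coverage only inside the model. In probability, therefore, validity under (1) costs nothing to first order compared with trusting the model.

**Where $\kappa$ comes from.** A sequence with conditional mean $m$ can follow the model until a large fluctuation occurs, and then switch to a distribution outside the model with the same mean. A martingale-valid procedure must keep $m$ on such paths. Similar paths occur infinitely often under nearby members of the model. Optimizing the time of the switch gives $\kappa$.

**Changing the prior is not enough.** Let $F_m$ be a probability measure on $[-\frac1{1-m},\frac1m]$ that depends measurably on $m\in(0,1)$. The wealth of the corresponding weighted portfolio is
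$$W_t(m)=\int\prod_{i\le t}\big(1+\beta(X_i-m)\big)\,dF_m(\beta).$$

**Proposition 2.** *Suppose that $C_t$ contains $\{m:\max_{s\le t}W_s(m)<1/\delta\}$. There is a Lebesgue-null set $N$ such that every $P$ with $\mu(P)\notin N$ and $\sigma=\sigma(P)>0$ satisfies*
$$\limsup_tP\{|C_t|\ge2c\sigma r_t\}\ge1-2\delta\qquad\text{for all }c<1.$$

This also covers confidence sequences obtained from regret-based lower bounds on the wealth. So $2\sigma$ is the optimal constant for weighted portfolios, and Theorem 2 improves on the whole class.

## 6 Proofs

We use the inequalities of Ville, Pinsker, Hoeffding–Azuma and Bernstein, the last two also in maximal form.

### 6.1 Proof of Theorem 1

Let $Z_k=\sqrt{t_k}\,|Y_k-\mu|$. Hoeffding–Azuma gives $\mathbb P\{Z_k\ge z\}\le2e^{-2\eta z^2}$. Hence $Z_k=O_P(1)$, and $Z_k=O(\sqrt{\ln k})$ almost surely.

**Lemma 1.** *On $G$ there is a finite random variable $\Gamma$ such that, for every $k$, each $m$ that is challenged in block $k$ and survives it satisfies*
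$$|m-Y_k|\le e_k:=\sqrt{(\Gamma+2Z_k)/t_k}.$$

*Proof.* Let $k_0$ be the least index such that $\mu\in J_{t_j}$ for all $j\ge k_0$. Put $D=\sqrt{t_k}|m-\mu|$ and $x=\sqrt{t_k}|m-Y_k|$. If $m$ is challenged in a block $j\in[k_0,k]$, then $|m-\mu|>t_j^{-1/2}$, so $(1+\eta)^{k-j}\le t_k/t_j<D^2$. Therefore
$$N_k(m)\le k_0+1+\frac{2\ln\max(D,1)}{\ln(1+\eta)}.$$
Since $m$ survives and $t_{k+1}-t_k\ge\eta t_k$,
$$x^2\le\frac1{2\eta}\ln\frac{2(N_k(m)+1)^2}{\delta}\le\Gamma'+D,$$
where $\Gamma'$ depends only on $k_0$, $\eta$ and $\delta$. Finally, $D\le x+Z_k\le(x^2+1)/2+Z_k$, so we can take $\Gamma=2\Gamma'+1$. ∎

Since $\ln\ln t_k\sim\ln k$, we have
$$e_k=o(r_{t_k})\quad\text{almost surely on }G.\tag{2}$$

*Proof of Theorem 1.* The first $t_k$ samples determine $N=N_k(\mu)$ and whether $\mu$ is challenged in block $k$. Given those samples, Hoeffding–Azuma bounds the probability that the challenge discards $\mu$ by $\delta/(N(N+1))$. On every path, successive challenges have $N=1,2,\dots$, so these bounds sum to at most $\delta$. Taking expectations proves validity.

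On $G$ and for $k\ge k_0$, a survivor of block $k$ is within $t_k^{-1/2}$ of $J_{t_k}$, or within $e_k+Z_k/\sqrt{t_k}$ of $\mu\in J_{t_k}$. Both distances are $O_P(t^{-1/2})$. ∎

### 6.2 Proof of Theorem 2(a) and (b)

The constant $\kappa$ enters through an elementary inequality.

**Lemma 2.** *Let $\sigma^2,v>0$, $a\in[0,1]$, $\lambda\ge1$ and $\Delta\ge0$. If*
$$\big(\Delta\sqrt{a/v}-1\big)_+^2+(1-a)\Delta^2/\sigma^2\le\lambda^2,$$
*then $\Delta\le\lambda\,\kappa(\sigma^2,v)$.*

*Proof.* Since $(x/\lambda-1)_+\le(x-1)_+/\lambda$, we may assume $\lambda=1$. Then $w=\Delta\sqrt{a/v}$ is at most $2$, and
$$\Delta^2\le f(w):=vw^2+\sigma^2\big(1-(w-1)_+^2\big).$$
The function $f$ increases on $[0,1]$ and equals $2\sigma^2w-(\sigma^2-v)w^2$ on $[1,2]$. If $v\ge\sigma^2/2$, it increases up to $f(2)=4v$. Otherwise the quadratic has maximum $\sigma^4/(\sigma^2-v)$. ∎

**The guess.** Fix $g\in\mathcal G$ and $\eta\in(0,1/2]$, and set
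$$\tilde\mu_t=g(M(\hat P_t)),\qquad\hat v_t=v_g(\hat P_t)+\eta,\qquad\hat\sigma_t^2=\sigma^2(\hat P_t)+\eta.$$
Choose an integer $L$ with $(1+\eta)^{1-L}\le\eta$. Let $n_{j,k}=(t_k-t_{j+1})_+$, and let $Y_{j,k}$ be the sample mean over $(t_{j+1},t_k]$. For $k\ge L$, let $J_{t_k}$ be the set of $m$ such that
$$\frac{t_j(\tilde\mu_{t_j}-m)^2}{\hat v_{t_j}}+\frac{n_{j,k}(Y_{j,k}-m)^2}{\hat\sigma^2_{t_k}}\le2\ln\ln t_k\qquad\text{for all }j\in[k-L,k].\tag{3}$$
Terms with $n_{j,k}=0$ are read as zero. This set is an interval, and the constraint $j=k$ gives
$$J_{t_k}\subset\big[\tilde\mu_{t_k}\pm\sqrt{\hat v_{t_k}}\,r_{t_k}\big].\tag{4}$$
For $k<L$, take $J_{t_k}=[0,1]$. Run Algorithm 1 with this guess, and suppose that $g$ fits $P$. Almost surely, $\hat v_t\to v_\eta:=v_g(P)+\eta$ and $\hat\sigma_t^2\to\sigma_\eta^2:=\sigma^2+\eta$.

**The guess is eventually right.** Fix the lag $k-j\in[0,L]$, and consider
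$$U_k=\left(\frac{\sum_{i\le t_j}\varphi_{g,P}(X_i)}{\sqrt{t_jv_\eta}},\ \frac{\sum_{t_{j+1}<i\le t_k}(X_i-\mu)}{\sqrt{n_{j,k}\sigma_\eta^2}}\right).$$
Its coordinates are independent, with variances at most some fixed $\gamma\in(0,1)$. For a unit vector $e$, the variable $e^\top U_k$ is a sum of independent centered terms of size $O(t_k^{-1/2})$, with total variance at most $\gamma$. For $\sqrt\gamma<c<1$, Bernstein's inequality gives
$$P\{e^\top U_k\ge c\sqrt{2\ln\ln t_k}\}\le k^{-c^2/\gamma+o(1)}.$$
This is summable. A fine finite net of unit vectors then gives $\limsup_k|U_k|^2/(2\ln\ln t_k)<1$ almost surely.

By the law of the iterated logarithm, $M(\hat P_t)-M(P)=O(r_t)$ almost surely. Hence $\tilde\mu_t-\mu=\frac1t\sum_{i\le t}\varphi_{g,P}(X_i)+o(r_t)$. So $m=\mu$ eventually satisfies (3), and $P(G)=1$.

**Width in probability.** For $t_{k+1}\le t<t_{k+2}$, we have $r_{t_k}\le(1+\eta+o(1))r_t$. Theorem 1 and (4) give
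$$|C_t|/r_t\le2(1+\eta)\sqrt{v_\eta}+o_P(1).\tag{5}$$

**Almost sure width.** Let $m_1,m_2$ be candidates that survive block $k$, and put $\Delta=|m_1-m_2|/r_{t_k}$. All error terms below are uniform in $m_1,m_2$. If both are challenged in block $k$, Lemma 1 and (2) give $\Delta=o(1)$. So assume that $m_1$ is within $t_k^{-1/2}=o(r_{t_k})$ of $J_{t_k}$.

Let $j$ be the last block in $[k-L,k]$ in which $m_2$ is not challenged, and let $j=k-L$ if there is none. Then $m_2$ is challenged in blocks $j+1,\dots,k-1$. By Lemma 1 and (2), $|Y_{j,k}-m_2|=o(r_{t_k})$ whenever $n_{j,k}>0$.

Put $a_1=t_j/t_k$ and $a_2=n_{j,k}/t_k$. Constraint $j$ of (3), at the point of $J_{t_k}$ nearest to $m_1$, yields
$$\frac{a_1(\tilde\mu_{t_j}-m_1)^2}{v_\eta r_{t_k}^2}+\frac{a_2\Delta^2}{\sigma_\eta^2}\le1+o(1).\tag{6}$$

*Case 1: $m_2$ is challenged in every block of $[k-L,k]$.* Then $a_2\ge1-\eta$, so $\Delta\le\sigma_\eta/\sqrt{1-\eta}+o(1)$. Recall that $\sigma_\eta\le\kappa(\sigma_\eta^2,v_\eta)$.

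*Case 2: $m_2$ is not challenged in block $j$.* Then (4) at time $t_j$ gives $|\tilde\mu_{t_j}-m_2|\le(\sqrt{v_\eta/a_1}+o(1))r_{t_k}$. By (6) and the triangle inequality,
$$\big(\Delta\sqrt{a_1/v_\eta}-1\big)_+^2+a_2\Delta^2/\sigma_\eta^2\le1+o(1).$$
Here $a_1+a_2\ge1-\eta-o(1)$. Apply Lemma 2 to $\Delta\sqrt{a_1+a_2}$, with $a=a_1/(a_1+a_2)$.

Together, the two cases show that almost surely
$$\limsup_t\frac{|C_t|}{r_t}\le\frac{1+\eta}{\sqrt{1-\eta}}\,\kappa(\sigma_\eta^2,v_\eta).\tag{7}$$

**Combining the list.** Intersect these confidence sequences over $g\in\mathcal G$ and $\eta=1/2,1/3,\dots$, with positive error levels that sum to $\delta$. The intersection is martingale-valid. The constants in (5) and (7) do not depend on the error levels. Taking the infimum over $\eta$ and over the $g$ that fit $P$ proves (a) and (b). ∎

### 6.3 Proof of Theorem 2(c)

Keep the notation $\tilde\mu_t,\hat v_t,\hat\sigma_t^2$. The next lemma does not require $g$ to fit the distribution.

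**Lemma 3.** *As $\tau\to\infty$, uniformly over distributions $Q$ on $[0,1]$,*
$$Q\{\exists t\ge\tau:|\tilde\mu_t-g(M(Q))|>\sqrt{\hat v_t}\,r_t\}\to0.$$

*Proof.* Let $\xi_i$ be i.i.d. and centered, with $|\xi_i|\le b$ and variance $w$. Given $\epsilon>0$, choose $q>1$ with $(q-1)b^2\le\epsilon/3$. For $j$ large, depending only on $b$ and $\epsilon$, Bernstein's maximal inequality gives
$$\mathbb P\Big\{\exists t\in[q^j,q^{j+1}]:\Big|\sum_{i\le t}\xi_i\Big|>\sqrt{w+\epsilon}\;tr_t\Big\}\le2(j\ln q)^{-\frac{b^2+\epsilon}{b^2+2\epsilon/3}}.$$
This is summable in $j$. Apply it with $\epsilon=\eta/2$ to $\varphi_{g,Q}$ and to the centered monomials of degree at most $2d$. Outside an event of uniformly vanishing probability, all these bounds hold for $t\ge\tau$.

Since $\nabla g$ is uniformly continuous on $[0,1]^d$, the linearization error of $\tilde\mu_t$ is then $o(r_t)$, and $\hat v_t=v_g(Q)+\eta+o(1)$. Both estimates are uniform in $Q$, and the unused $\eta/2$ absorbs them. ∎

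**The construction.** Choose $S\ge1$ such that $\hat v_t,\hat\sigma_t^2\le S^2$ for all data. Let $C_t^0=[\hat\mu_t\pm\hat\sigma_tr_t]$, and let $C_t^1$ be the convex hull of
$$\big[\tilde\mu_t\pm(\sqrt{\hat v_t}+\eta)r_t\big]\quad\text{and}\quad[\hat\mu_t\pm\eta r_t].$$
For $t<\tau$, output $[0,1]$. For $t\ge\tau$, output $C_t^0\cap C_t^1$ if $|\tilde\mu_t-\hat\mu_t|\le2Sr_t$, and $C_t^0$ otherwise.

**Validity.** Let $Q$ have mean $\mu$, and put $\Delta=|g(M(Q))-\mu|$. Work on the event that the bounds of Lemma 3 hold for all $t\ge\tau$, both for $g$ and for the sample mean. Then $\mu\in C_t^0$. There are three kinds of times.

- If $\Delta\le\eta r_t$, then $\mu\in C_t^1$.
- If $\Delta>4Sr_t$, then $|\tilde\mu_t-\hat\mu_t|>2Sr_t$, and the output is $C_t^0$.
- The remaining times satisfy $\Delta/(4S)\le r_t<\Delta/\eta$.

Since $t^{1/4}r_t$ decreases for $t\ge16$, the remaining times lie in one deterministic window $[t',\Lambda t']$, with $t'\ge\tau$ and $\Lambda=(4S/\eta)^4$. By Hoeffding's maximal inequality, $|\hat\mu_t-\mu|\le\eta r_t$ throughout this window, except with probability $2(\ln\tau)^{-4\eta^2/\Lambda}$. In that case $\mu\in C_t^1$ there too. So any error level is reached for some $\tau$ that does not depend on $Q$.

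**Width.** If $g$ fits $P$, Lemma 3 shows that almost surely the output is eventually $C_t^0\cap C_t^1$. If $\hat\mu_t$ lies in the interval centered at $\tilde\mu_t$, the width is at most $(2\sqrt{\hat v_t}+4\eta)r_t$. Otherwise $C_t^1$ extends only $\eta r_t$ beyond $\hat\mu_t$ on one side, so the width is at most $(\hat\sigma_t+\eta)r_t$.

Intersecting over $g$ and $\eta$, with summable error levels, proves (c). To keep (a), intersect also with the sequence of Section 6.2. ∎

### 6.4 Proof of Proposition 1

(i) Fix $\theta_0$ and $\epsilon>0$. Choose a vector $\psi$ of $p$ polynomials close to $\dot\ell_{\theta_0}$ in $L^2(P_{\theta_0})$. By (R1), $\Psi(\theta)=\mathbb E_\theta\psi$ is $C^1$. Its Jacobian $D$ at $\theta_0$ is close to $I(\theta_0)$, so $\Psi$ has a local $C^1$ inverse.

Extend $\mu\circ\Psi^{-1}$ using a smooth cutoff, and compose it with the affine map $M(P)\mapsto\mathbb E_P\psi$. The resulting $g$ fits $P_\theta$ near $\theta_0$, and
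$$v_g(P_\theta)=\nabla\mu^\top D^{-1}\operatorname{Cov}_\theta(\psi)D^{-\top}\nabla\mu.$$
If $\psi$ is close enough to the score, this is less than $v(\theta)+\epsilon$ in a neighborhood of $\theta_0$. For each $\epsilon=1/n$, countably many such neighborhoods cover $\Theta$.

(ii) For each odd polynomial $q$ with rational coefficients, use the functional $\mu(P)+\mathbb E_Pq(X-\mu(P))$. It is a polynomial in the moments and fits every symmetric $P$. With $Y=X-\mu$, its influence function at such a $P$ is $q(Y)+(1-\mathbb Eq'(Y))Y$.

Now take any $C^1$ function with $\mathbb E\psi'(Y)=1$. Passing to its odd part preserves this identity and does not increase $\mathbb E\psi(Y)^2$. Approximating the odd part in $C^1[-1,1]$ by the polynomials $q$ gives $v_{\mathcal G}(P)\le\mathbb E\psi(Y)^2$. The infimum over $\psi$ is at most $1/I(P)$, and is zero when $I(P)=\infty$. ∎

### 6.5 Proof of Theorem 3

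For $k\ge4$, let $n_k=k!$ and $\varepsilon_k=r_{n_k}$. Then
$$n_k\varepsilon_k^2\sim2\ln k,\qquad n_{k-1}\varepsilon_k^2\to0.$$
Let $\mathcal F_k$ be generated by the first $n_k$ samples. Write $\operatorname{avg}x_k=\limsup_K\frac1K\sum_{k\le K}x_k$, ignoring finitely many initial terms.

**Changes of measure.** By Pinsker's inequality, two i.i.d. laws with divergence $O(\varepsilon_k^2)$ per sample are $o(1)$ apart in total variation on $\mathcal F_{k-1}$.

Call laws $R_k$ *close* to laws $R_k'$ if, under $R_k$, the variable $\ln(dR_k/dR_k')$ has variance $O(\ln k)$ and mean at most $b'\ln k$, for some $b'<1$ and all large $k$. For some $b\in(0,1)$, Chebyshev's inequality then gives
$$R_k(A)\le k^bR_k'(A)+o(1)\quad\text{uniformly in }A.\tag{8}$$

For $m$ near $\mu=\mu(P)$, the *tilt of $P$ to mean $m$* is the distribution with density $1+(m-\mu)(x-\mu)/\sigma^2$ with respect to $P$. Under the tilt, the logarithm of this density has mean $(1+o(1))(m-\mu)^2/(2\sigma^2)$ and variance $O((m-\mu)^2)$.

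**Lemma 4.** *Let $B,B'$ be open balls with $\bar B\subset B'$, and let $h_k\to0$. Let $\pi_k\ge0$ be measurable on $B'$, with $\sum_k\pi_k\le1$. For almost every $\theta\in B$, we have $\operatorname{avg}k^b\pi_k(\theta+h_k)=0$ for all $b\in(0,1)$.*

*Proof.* Summing over large $k$, we have $\sum_k\int_B\pi_k(\theta+h_k)\,d\theta\le\operatorname{vol}(B')$. So $\sum_k\pi_k(\theta+h_k)$ is finite almost everywhere. The $K$-th average is at most $K^{b-1}$ times this sum. ∎

**Lemma 5.** *Let $R_k$ be product laws on $n_k$ samples that are close to $P^{n_k}$ and whose first $n_{k-1}$ factors equal $P$. Suppose that $A_k,D_k\in\mathcal F_k$ and $\lambda>0$ satisfy*
$$R_k(A_k\mid\mathcal F_{k-1})\ge\lambda R_k(D_k\mid\mathcal F_{k-1}),\qquad\operatorname{avg}R_k(D_k^c)\le\alpha.$$
*Then $P\{A_k\text{ infinitely often}\}\ge1-\alpha$.*

*Proof.* Let $z_k=R_k(D_k\mid\mathcal F_{k-1})$, so that $\mathbb E_Pz_k=R_k(D_k)$. Fatou's lemma gives $\mathbb E_P[1-\operatorname{avg}z_k]\le\alpha$. Hence $\operatorname{avg}z_k>0$ with probability at least $1-\alpha$.

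Apply (8) to the last $n_k-n_{k-1}$ coordinates, with the others fixed. This gives
$$\sum_{k\le K}P(A_k\mid\mathcal F_{k-1})\ge K^{-b}\sum_{k\le K}(\lambda z_k-o(1)),$$
which is unbounded when $\operatorname{avg}z_k>0$. By Lévy's conditional Borel–Cantelli lemma, $A_k$ occurs infinitely often almost surely on the event that this series diverges. ∎

**Localization.** Fix $\theta_0$ with $v_0=v(\theta_0)>0$, and a rational $c\in(0,1)$. Put $u=I(\theta_0)^{-1}\nabla\mu(\theta_0)/v_0$, so that
$$\nabla\mu(\theta_0)^\top u=1,\qquad u^\top I(\theta_0)u=1/v_0.$$
We work on small concentric balls $B\subset B'$ around $\theta_0$. Each closeness claim below is checked at $\theta=\theta_0$, where the mean log-likelihood ratio is $(c^2+o(1))\ln k$. By continuity, it holds on all of $B$ if $B$ is small enough. The variance conditions follow from (R2) and the formula for tilts.

Countably many such balls cover the parameters in question, and at the end we let $c\uparrow1$. The functions $\pi_k$ below are measurable because $\theta\mapsto P_\theta$ is continuous in total variation.

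**Part (a).** For $\vartheta\in B'$, let $K_\vartheta$ be the first $k$ with $\mu(\vartheta)\notin C_{n_k}$, and let $\pi_k(\vartheta)=P_\vartheta\{K_\vartheta=k\}$. Take $h_k=\pm c\sqrt{v_0}\,\varepsilon_ku$ and $\vartheta=\theta+h_k$. By (R2), $P_\theta^{n_k}$ is close to $P_\vartheta^{n_k}$. Pinsker's inequality on $\{K_\vartheta<k\}$ and (8) on $\{K_\vartheta=k\}$ give
$$P_\theta\{\mu(\theta+h_k)\notin C_{n_k}\}\le\delta+k^b\pi_k(\theta+h_k)+o(1).$$
Apply Lemma 4 for each sign. For almost every $\theta\in B$, the probability that $C_{n_k}$ contains both means has limit superior at least $1-2\delta$. For small $B$ and large $k$, the two means are at least $2c^2\sqrt{v(\theta)}\,\varepsilon_k$ apart. This proves (a).

**Part (c).** The bound $2\sqrt v$ follows from (a) and the reverse Fatou lemma.

For the bound $\sigma$, let $P$ be any distribution with $\sigma>0$. Let $Q_k$ be its tilt to mean $m_k=\mu+c\sigma\varepsilon_k$. Then $R_k=P^{n_{k-1}}\otimes Q_k^{n_k-n_{k-1}}$ is close to $P^{n_k}$. Take $A_k=D_k=\{m_k\in C_{n_k}\}$. Validity under $Q_k$ and Pinsker's inequality give $R_k(D_k^c)\le\delta+o(1)$.

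By Lemma 5, $A_k$ occurs infinitely often with probability at least $1-\delta$. With probability at least $1-\delta$, every $C_t$ contains $\mu$. On both events, $\limsup_t|C_t|/r_t\ge c\sigma$.

**Part (b).** If $v\ge\sigma^2/2$, the claim follows from (c). So let $v_0<\sigma_0^2/2$, where $\sigma_0^2=\sigma^2(\theta_0)$. Put $\kappa_0=\kappa(\sigma_0^2,v_0)$ and $a=v_0/(\sigma_0^2-v_0)\in(0,1)$. Direct substitution gives
$$a\kappa_0^2=(1+a)^2v_0,\qquad\kappa_0^2=(1+a)\sigma_0^2.\tag{9}$$
Let $h_k=c\kappa_0\varepsilon_ku$ and $s_k=\lfloor an_k\rfloor$. For $\vartheta\in B'$, let $Q_{k,\vartheta}$ be the tilt of $P_{\vartheta-h_k}$ to mean $\mu(\vartheta)$. We use only indices $k$ so large that all these tilts exist and $s_k>n_{k-1}$.

*The switching process.* Given the first $s_k$ samples, let $p_{k,\vartheta}$ be the probability that $\mu(\vartheta)\notin C_{n_k}$ when the later samples are i.i.d. from $Q_{k,\vartheta}$. Now let $K_\vartheta$ be the first $k$ with $p_{k,\vartheta}>c$, and let $\pi_k(\vartheta)=P_\vartheta\{K_\vartheta=k\}$.

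Consider the process that samples from $P_\vartheta$ up to time $s_{K_\vartheta}$, and from $Q_{K_\vartheta,\vartheta}$ afterwards. It satisfies (1) with mean $\mu(\vartheta)$. Martingale validity therefore implies
$$P_\vartheta\{K_\vartheta<\infty\}\le\delta/c.\tag{10}$$

*An intermediate law.* Fix $\theta\in B$ and write $\vartheta=\theta+h_k$. Let $R_k$ be the product law whose $i$-th factor is
$$P_\theta\ \text{ for }i\le n_{k-1},\qquad P_{\theta+\frac a{1+a}h_k}\ \text{ for }n_{k-1}<i\le s_k,\qquad Q_{k,\vartheta}\ \text{ for }s_k<i\le n_k.$$
Its first $s_k$ coordinates are close to $P_\vartheta^{s_k}$. Indeed, by (9), the mean log-likelihood ratio at $\theta_0$ is asymptotic to
$$\frac{ac^2\kappa_0^2}{(1+a)^2v_0}\ln k=c^2\ln k.$$
The whole of $R_k$ is close to $P_\theta^{n_k}$, because the corresponding mean is asymptotic to
$$c^2\left(\frac{a^3\kappa_0^2}{(1+a)^2v_0}+\frac{(1-a)\kappa_0^2}{\sigma_0^2}\right)\ln k=c^2\big(a^2+1-a^2\big)\ln k=c^2\ln k.$$

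*Conclusion.* Let $A_k=\{\mu(\vartheta)\in C_{n_k}\}$ and $D_k=\{K_\vartheta>k\}$. The event $D_k$ depends on the first $s_k$ samples, and on it $p_{k,\vartheta}\le c$. Hence
$$R_k(A_k\mid\mathcal F_{k-1})\ge(1-c)R_k(D_k\mid\mathcal F_{k-1}).$$
The event $\{K_\vartheta<k\}$ belongs to $\mathcal F_{k-1}$, and $\{K_\vartheta=k\}$ depends on the first $s_k$ samples. So Pinsker's inequality, (10) and (8) give
$$R_k(D_k^c)\le\delta/c+k^b\pi_k(\theta+h_k)+o(1).$$
By Lemmas 4 and 5, for almost every $\theta\in B$, the events $A_k$ occur infinitely often with probability at least $1-\delta/c$. If $\mu(\theta)$ is also covered at all times, then infinitely often
$$|C_{n_k}|\ge\mu(\theta+h_k)-\mu(\theta)\ge c^2\kappa(\sigma^2(\theta),v(\theta))\,\varepsilon_k.$$
This has probability at least $1-\delta-\delta/c$. Letting $c\uparrow1$ proves (b). ∎

### 6.6 Proof of Proposition 2

The sets $B_k=\{\beta:k^{-1/5}<\sqrt{n_k}|\beta|\le k^{1/5}\}$ are disjoint, so Lemma 4 applies to $\pi_k(m)=F_m(B_k)$. For $\mu$ outside a null set $N$, it gives $\operatorname{avg}k^b\pi_k(\mu+q\varepsilon_k)=0$ for all rational $q$ and all $b\in(0,1)$.

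Fix $P$ with such a mean, and a rational $q$ with $|q|<\sigma$. Put $m=\mu+q\varepsilon_k$ and $n'=\lfloor n_kk^{-1/10}\rfloor$. Since $n'\varepsilon_k^2\to0$, Ville's inequality under the tilt to mean $m$ and Pinsker's inequality give
$$P\{\max_{s\le n'}W_s(m)\ge1/\delta\}\le\delta+o(1).$$

Next, apply Hoeffding's maximal inequality on $O(\ln k)$ dyadic ranges. With probability tending to one, $|\sum_{i\le s}(X_i-\mu)|\le\sqrt s\,(\ln k)^{1/4}$ for all $s\in[n',n_k]$. By the strong law, we may also assume that $\sum_{i\le s}(X_i-m)^2\ge(1-o(1))s\sigma^2$ on this range. For $\sqrt{n_k}|\beta|\le k^{1/5}$ and $y=|\beta|\sqrt s$, a Taylor expansion gives
$$\sum_{i\le s}\ln(1+\beta(X_i-m))\le(|q|+o(1))\,y\sqrt{2\ln k}-(1-o(1))\frac{\sigma^2y^2}2.$$

The right side is at most $o(1)$ when $\sqrt{n_k}|\beta|\le k^{-1/5}$. On $B_k$ it is at most $b\ln k$, for any fixed $b\in(q^2/\sigma^2,1)$. It is negative when $\sqrt{n_k}|\beta|=k^{1/5}$, because then $y\ge k^{3/20}/2$. The left side is concave in $\beta$ and vanishes at zero, so it stays negative for larger $|\beta|$. Thus
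$$W_s(m)\le1+o(1)+k^b\pi_k(m)\qquad\text{for all }s\in[n',n_k].$$
Along a subsequence of $k$, the last term tends to zero for both $q$ and $-q$. Along it, $C_{n_k}$ contains both points $\mu\pm q\varepsilon_k$ with probability at least $1-2\delta-o(1)$. Choosing $q>c\sigma$ completes the proof. ∎

## 7 Numerical Values

The table gives the constants of Theorem 2 in units of $\sigma$. The portfolio constant is $2$ in every row. The entries come from closed forms, and no simulation is involved.

| Working model | True distribution | $v/\sigma^2$ | In probability | Almost surely, i.i.d.-valid | Almost surely, martingale-valid |
|---|---|---|---|---|---|
| Beta$(\theta_1,\theta_2)$ | Beta$(1,1)$ | $9/\pi^2$ | 1.91 | 1.91 | 1.91 |
| Beta$(\theta,1)$ | Beta$(1,1)$ | 0.75 | 1.73 | 1.73 | 1.73 |
| Beta$(\theta,1)$ | Beta$(1/4,1)$ | 0.36 | 1.20 | 1.20 | 1.25 |
| Beta$(\theta,1)$ | Beta$(1/9,1)$ | 0.19 | 0.87 | 1.00 | 1.11 |

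In the first row, symmetry reduces the projection to the score $\ln\frac X{1-X}$. It has variance $\pi^2/3$ and covariance $1/2$ with $X$.

In the other rows, $\mu=\theta/(1+\theta)$ and $I(\theta)=\theta^{-2}$, which give $v/\sigma^2=1-(1+\theta)^{-2}$. This one family therefore exhibits every regime of the three constants.

## 8 Discussion

For a regular working model, the optimal constant of the iterated logarithm is set by the model's Cramér–Rao bound, even when coverage may not rely on the model. The variance of the data enters only the almost sure constants, and only when the sample mean is sufficiently inefficient.

**Why almost every parameter?** The exceptional set in Theorem 3 cannot be removed. A lower-dimensional submodel can have a smaller Cramér–Rao bound, and it can be added to the list. The first two rows of the table are an example.

**What happens at practical sample sizes?** Coverage is nonasymptotic, but the width bounds are asymptotic and not uniform in $P$. Since $\ln\ln t$ grows slowly and we have not optimized the lower-order terms, we claim no gain at practical sample sizes. One can give an arbitrarily small share of $\delta$ to our construction and intersect it with PRECiSE-CO96 of Orabona and Jun. This keeps their never-vacuous guarantee together with the constants of Theorem 2. We leave the optimal second-order term open.
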